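# On the Optimality of Entropy without Perfect Recall and Tight Lower Bounds for Online Learning by Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

In an extensive-form game with perfect recall, the weight-one dilated entropy (DilEnt) implements Hedge over the set $\mathcal V$ of reduced pure strategies. Its regret $O(\sqrt{T\ln|\mathcal V|})$ is now known to be optimal on every tree. Hedge has the same guarantee for a team whose members correlate before play but cannot communicate during it. We determine how much this guarantee can be improved.

For a team of $p$ members on any tree with $N$ leaves, we prove that every algorithm has regret $\Omega(\min\{T,\sqrt{T\ln|\mathcal V|/\Gamma}\})$ and every regularizer has diameter-to-strong-convexity ratio $\Omega(\ln|\mathcal V|/\Gamma)$, where
$$\Gamma=\Theta\big(1+\min\{\log p,\ \log\log N\}\big).$$
Entropy is therefore optimal up to a constant for every fixed team size. The best previous factor, even for two members, was $\log N$. Our factor is tight in both parameters: we construct trees, and an explicit regularizer on them, that improve on entropy by $\Omega(\Gamma)$. We also show that an unbounded improvement is possible in timeable games.

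## 1 Introduction

Extensive-form games (EFGs) describe sequential interaction under imperfect information. Large EFGs are usually solved by first-order methods, which regularize each player's strategy polytope with a distance-generating function (DGF). The regret of such a method is governed by the ratio $|\mathcal D|/\mu$ of the DGF's diameter to its strong convexity modulus.

Under perfect recall, the best ratio is understood. Farina et al. [2022] showed how to run Hedge over the reduced pure strategies $\mathcal V$ efficiently, and Bai et al. [2022] identified that algorithm with mirror descent under DilEnt. Fan, Kroer, and Farina [2024] introduced the treeplex norms, proved that DilEnt has ratio at most $\ln|\mathcal V|$, and matched this up to a logarithmic factor. They asked whether a different regularizer could gain that factor. Soleymani et al. [2026] showed that none can.

These lower bounds use the recursion that perfect recall provides: strategy counts add at decision points and multiply at observation points. The upper bound $\ln|\mathcal V|$ does not need this recursion. It also holds for a bridge partnership or for a player who forgets, where choices in different subtrees are tied together. This leads to our question:

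> *Without perfect recall, by how much can any regularizer, or any algorithm, improve on entropy?*

| Setting | Order of the lower bound on $\mathrm{Regret}^2/T$ | Reference |
|---|---|---|
| Perfect recall | $\ln\lvert\mathcal V\rvert/\log N$ | Fan et al. [2024] |
| Perfect recall | $\ln\lvert\mathcal V\rvert$ | Soleymani et al. [2026] |
| Any $\mathcal V\subseteq\{0,1\}^N$ | $\ln\lvert\mathcal V\rvert/\log N$ | Fan et al. [2025] |
| Any team of $p$ members | $\ln\lvert\mathcal V\rvert/\log(2p)$, tight | **this paper** |
| Any team size | $\ln\lvert\mathcal V\rvert/\log\log N$, tight | **this paper** |

*Table 1: Lower bounds that hold on every instance of the setting, for large $T$. Hedge achieves $O(\ln|\mathcal V|)$ in every row.*

Our contributions are the following.

- We prove a lower bound for every tree and every horizon (Theorem 5.1). For teams of bounded size, it gives the minimax regret $\Theta(\min\{T,\sqrt{T\ln|\mathcal V|}\})$. For arbitrary teams, it reduces the possible gain in the ratio from $\log N$ to $\log\log N$.
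- We show that both factors are exact (Theorem 6.2). On a tree with $k$ members and $k^{O(k)}$ leaves, a dilation of $\sum_i(1-q_i)\ln(1-q_i)$ leads to ratio $O(k)$, while $\ln|\mathcal V|\ge k\ln k$.
- We construct timeable trees, where all moves respect one global order, on which Hedge loses a factor $\Omega(\sqrt{\log\log\log N})$ in regret (Theorem 6.3).

## 2 Related Works

**Learning in Team Games.** Optimizing over a team's strategies is NP-hard already for two members [Koller and Megiddo, 1992]. Zhang et al. [2023] and Carminati et al. [2026] give representations on which regret minimizers can be run. This literature commonly assumes timeability [Jakobsen et al., 2016]. Our lower bounds do not need that assumption, and they allow the learner unlimited computation.

**Regret Lower Bounds.** Soleymani et al. [2026] prove $\Omega(\sqrt{T\ln|\mathcal V|})$ on every treeplex for $T\ge C\log^{14}(|\mathcal V|+1)$, using a Gaussian process that follows the treeplex recursion. The closest result that covers teams is due to Fan et al. [2025]. They use the Sauer–Shelah lemma to prove $\Omega(\sqrt{T\ln|\mathcal V|/\log N})$ for every $\mathcal V\subseteq\{0,1\}^N$, allowing all reward vectors bounded on $\mathcal V$. They also show that this is tight for fixed-size subsets. Our results show that the strategy sets of games never come close to that gap.

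**Techniques.** We use the dimension of Littlestone [1988] and its link to regret [Ben-David et al., 2009]. Lemma 4.3 rests on the standard count for decision trees of bounded rank [Ehrenfeucht and Haussler, 1989]. The symmetry step in Theorem 5.2 resembles an argument of Angluin and Dohrn [2017]. Our regularizer combines dilation [Hoda et al., 2010] with a function that Zimmert et al. [2019] used for semi-bandits.

## 3 Preliminaries

**General Notation.** We write $\log$ for the base-2 logarithm and $[k]=\{1,\dots,k\}$. We use the standard estimate
$$\binom n{\le k}:=\sum_{i\le k}\binom ni\le\Big(\frac{en'}k\Big)^k\qquad\text{for real }0<k\le n'\text{ and }n\le n'.\tag{1}$$

**Decision Trees.** The learner faces a finite rooted tree $\mathcal H$ with leaf set $\mathcal E$, where $N=|\mathcal E|$. Each internal node is an observation node or a decision node, and there is at least one decision node. A decision node $h$ belongs to an information set (infoset) $j(h)\in\mathcal J$ and has one child for each action in $\mathcal A_{j(h)}$. Forced moves count as observation nodes, so $|\mathcal A_j|\ge2$ and $|\mathcal J|<N$. No infoset occurs twice on a path.

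The *history* $P(h)$ lists the pairs (infoset, action) on the path to a node $h$. For a decision node, $L(h)$ consists of $j(h)$ and the infosets in $P(h)$.

**Strategies and Transition Kernels.** An assignment of actions to infosets *reaches* $h$ if it agrees with $P(h)$. Its reduced strategy $\mathbf v\in\{0,1\}^{\mathcal E}$ indicates the leaves it reaches. Let $\mathcal V$ be the set of these vectors and $\mathcal Q=\operatorname{conv}\mathcal V$. A strategy $\mathbf v$ determines, and is determined by, the set $J(\mathbf v)$ of infosets it reaches together with its actions $\mathbf v(j)$ there.

A transition kernel assigns to each observation node a distribution over its children. We encode it by $\mathbf y\in\mathcal Y$, where $\mathbf y[\sigma]$ is the product of these probabilities on the path to leaf $\sigma$. Then $\langle\mathbf x,\mathbf y\rangle=1$ for all $\mathbf x\in\mathcal Q$. The feasible reward vectors are $\mathbf w=\mathbf r\odot\mathbf y$ with $\mathbf r\in[0,1]^{\mathcal E}$.

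In round $t$ the learner plays $\mathbf x_t\in\mathcal Q$ and then sees $\mathbf w_t$. We write $\mathrm{Regret}^*(T)$ for the minimax expected value of $\max_{\mathbf x\in\mathcal Q}\sum_{t\le T}\langle\mathbf x-\mathbf x_t,\mathbf w_t\rangle$.

**Teams.** The learner is a *team of $p$ members* if $\mathcal J$ splits into $p$ classes with perfect recall. That is, all nodes of an infoset have the same history when restricted to that infoset's class. Every tree is a team for $p=|\mathcal J|$. The trees of Fan et al. [2024] have $p=1$.

Write $j\prec j'$ if $j$ is in the class of $j'$ and occurs in its history. We then call $j'$ a *successor* of $j$. The predecessors of an infoset form a chain. Both $L(h)$ and $J(\mathbf v)$ are closed under predecessors, and $L(h)$ is a union of at most $p$ chains. The tree is *timeable* if some linear order on $\mathcal J$ is respected by every path.

**Regularizers.** The treeplex $\ell_1$ norm of Fan et al. [2024] extends unchanged:
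$$\|\mathbf z\|_{\mathcal H,1}=\max_{\mathbf y\in\mathcal Y}\langle|\mathbf z|,\mathbf y\rangle .$$
Call a norm *valid* if every feasible reward vector has dual norm at most $1$. The treeplex $\ell_1$ norm is valid.

Let $\varphi:\mathcal Q\to\mathbb R$ be $\mu$-strongly convex for a valid norm, and let $|\mathcal D|=\max\varphi-\min\varphi$. Follow-the-regularized-leader (FTRL) then has regret at most $\sqrt{2T|\mathcal D|/\mu}$. Lower bounds on this ratio also apply to Bregman diameters, since a Bregman divergence is $\mu$-strongly convex in its first argument.

The entropy regularizer is
$$\varphi_{\rm Ent}(\mathbf x)=\min\Big\{\sum_{\mathbf v}\lambda_{\mathbf v}\ln\lambda_{\mathbf v}\ :\ \lambda\in\Delta^{\mathcal V},\ \sum_{\mathbf v}\lambda_{\mathbf v}\mathbf v=\mathbf x\Big\}.$$
Its diameter is $\ln|\mathcal V|$, and it is $1$-strongly convex for $\|\cdot\|_{\mathcal H,1}$ by Pinsker's inequality. FTRL with $\varphi_{\rm Ent}$ is Hedge. Under perfect recall, $\varphi_{\rm Ent}$ is DilEnt [Bai et al., 2022].

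## 4 Littlestone Dimension and Path Queries

A *test* is a reward vector with a deterministic kernel and $\mathbf r\in\{0,1\}^{\mathcal E}$. It gives every strategy the value $0$ or $1$. A complete binary tree of tests is *shattered* if the values along each branch are attained by some strategy. Let $d$ be the largest depth of a shattered tree. This is the Littlestone dimension of $\mathcal V$, and $1\le d\le\log|\mathcal V|$.

The first lemma collects standard consequences of this definition. Proofs for this section are in Appendix A.

**Lemma 4.1.**

(a) $\mathrm{Regret}^*(T)\ge\frac14\min\{T,\sqrt{dT}\}$.

(b) Every regularizer has $|\mathcal D|/\mu\ge d/8$ for every valid norm.

(c) $\mathrm{Regret}^*(T)\le O(\sqrt{dT})$.

Our task is thus to compare $d$ with $\log|\mathcal V|$. We start from the fact that few paths cover all the infosets that a strategy reaches.

**Lemma 4.2.** Let $\mathbf v\in\mathcal V$.

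(a) Suppose $\mathbf v$ reaches decision nodes $h_1,\dots,h_m$ whose infosets are distinct and occur in none of $P(h_1),\dots,P(h_m)$. Then $m\le d$.

(b) Let $S$ be a set of decision nodes reached by $\mathbf v$ and closed under taking decision ancestors. Then the infosets of $S$ are covered by at most $d$ sets $L(h)$ with $h\in S$.

(c) There are at most $d$ leaves such that $\mathbf v$ is the only strategy reaching all of them. In particular, $|\mathcal V|\le N^d$.

(d) Every $\prec$-antichain in $J(\mathbf v)$ has at most $pd$ elements.

We count strategies by identifying a hidden $\mathbf v$. A *path query* names a decision node $h$. The answer is the last decision node $g$ that $\mathbf v$ reaches on the path to $h$, including $h$ itself, together with the action of $\mathbf v$ at $g$. This reveals $\mathbf v$ on $L(g)$. The query *succeeds* if $g=h$ and *fails* otherwise.

**Lemma 4.3.** Suppose a deterministic procedure makes at most $D$ path queries on each $\mathbf v\in U\subseteq\mathcal V$, and distinct members of $U$ produce distinct transcripts. Then
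$$\log|U|\le d\log\Big(e\Big(1+\frac{D+\log|U|}d\Big)\Big).$$

The number of queries enters only through a logarithm. We can therefore afford polynomial losses in $p$ or $\log N$ when designing the procedure.

## 5 Lower Bounds for Regret Minimization without Perfect Recall

**Theorem 5.1.** Consider any team of $p$ members on any tree with $N$ leaves, and set
$$\Gamma=\min\{80+24\log p,\ 6+2\log\log N\}.$$
For every $T\ge1$,
$$\mathrm{Regret}^*(T)\ge\tfrac14\min\Big\{T,\sqrt{T\ln|\mathcal V|/\Gamma}\Big\}.$$
Moreover, every regularizer has $|\mathcal D|/\mu\ge\ln|\mathcal V|/(8\Gamma)$ for every valid norm.

The theorem follows from Lemma 4.1 and the next two results, which are proved in Appendix B.

### 5.1 Results on Arbitrary Trees

**Theorem 5.2.** Every tree satisfies $\log|\mathcal V|\le(6+2\log\log N)\,d$.

The procedure draws a reference strategy uniformly from those consistent with the answers so far. With $O(d\log N)$ queries, it learns the hidden action at every node reached by both strategies. By symmetry, each undecided leaf becomes decided with probability at least $1/2$. Hence $O(\log N)$ repetitions suffice.

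### 5.2 Results on Teams

**Theorem 5.3.** Every team of $p$ members satisfies $\log|\mathcal V|\le(80+24\log p)\,d$.

Here we need a procedure with only $\mathrm{poly}(p)\log|\mathcal V|$ queries. The obstacle is that one member's action can make new infosets reachable on many paths of the other members. Checking all these paths again after each discovery is too expensive.

We resolve the least likely parts of the hidden strategy first. At most $\log|\mathcal V|/s$ successive choices can each have conditional probability below $2^{-s}$. Once rarer choices are resolved, the paths to these choices contain only $O(ps)$ unexpected actions each. A short advice string tells the procedure which paths to keep following. We then apply Lemma 4.3 to the strategies that share the most common advice.

## 6 Suboptimality of Entropy and Tightness of the Lower Bounds

Proofs for this section are in Appendix C. We first record that Hedge attains its upper bound on every tree. The gaps below are therefore gaps in actual regret.

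**Lemma 6.1.** Let $|\mathcal V|\ge4$ and $T\ge4\log^3|\mathcal V|$. For every full-support prior and fixed learning rate, Hedge has worst-case regret at least $\frac1{18}\sqrt{T\ln|\mathcal V|}$.

**The Veto Tree.** Fix $k\ge2$ members. There is a node $o_u$ for each word $u$ over $[k]$ of length at most $k$. The root corresponds to the empty word, and $o_u$ is a leaf when $|u|=k$.

For $|u|<k$, the node $o_u$ is an observation node at which the environment selects a member $i$. Member $i$ moves first, and the others follow in increasing order. Each member $i'$ chooses $0$ or $1$ at the infoset $(u,i')$, so nobody learns who was selected. The game ends at once if $i$ plays $0$ or another member plays $1$. Otherwise it continues at $o_{ui}$.

Each member has perfect recall, because $u$ determines its earlier moves. A strategy continues past a level only if exactly one member plays $1$. Choosing that member carries $\ln k$ units of entropy, but a kernel can check only one candidate.

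**Theorem 6.2.** The veto tree has $N\le3k^{k+1}$ and $\ln|\mathcal V|\ge k\ln k$. It admits a regularizer with $|\mathcal D|/\mu\le24k$ for $\|\cdot\|_{\mathcal H,1}$. Hence $\mathrm{Regret}^*(T)\le7\sqrt{kT}$ for all $T$.

Given bounds $p\ge2$ and $N\ge24$, take the largest $k\le p$ with $3k^{k+1}\le N$. Then $\ln k=\Omega(\Gamma)$. So Theorem 5.1 is tight up to an absolute constant, jointly in $p$ and $N$.

The veto tree is not timeable. A more elaborate construction shows that timeability does not restore the optimality of entropy.

**Theorem 6.3.** For every integer $m\ge2$ there is a timeable tree with $\log\log N=O(m^2)$ and $d\le24\log|\mathcal V|/\log m$. On this family,
$$\mathrm{Regret}^*(T)\le O\Big(\sqrt{T\ln|\mathcal V|/\log\log\log N}\Big).$$

## 7 Conclusion, Limitations, and Open Questions

The largest factor by which a regularizer can improve on the ratio $\ln|\mathcal V|$ is $\Theta(1+\min\{\log p,\log\log N\})$. The optimality of entropy thus extends from perfect recall to every fixed team size, and fails once teams are allowed to grow.

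Our results concern regret, not running time. The two examples use the fact that rewards come from a transition kernel. We make no claim that they remain easy for the larger reward set of Fan et al. [2025].

For timeable trees with unrestricted team size, we place the largest factor between $\log\log\log N$ and $\log\log N$. Its exact order remains open.

## A Proofs on Littlestone Dimension

### A.1 Proof of Lemma 4.1

Fix a shattered tree of depth $d$. For a test $\mathbf w=\mathbf r\odot\mathbf y$, let $\bar{\mathbf w}=\mathbf y-\mathbf w$ be the complementary test.

(a) We follow Ben-David et al. [2009]. Use $m=\min\{d,T\}$ blocks of $\ell=\lfloor T/m\rfloor\ge T/(2m)$ rounds, with zero rewards afterwards. Start at the root of the shattered tree. In each round of a block, present the current test or its complement by a fair coin. After the block, descend to the child favored by the majority of the coins.

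The learner earns $\ell/2$ per block in expectation. By Khintchine's inequality, a strategy attaining the resulting branch earns at least $\ell/2+\frac12\sqrt{\ell/2}$ per block in expectation. The regret is at least $\frac m2\sqrt{\ell/2}\ge\frac14\sqrt{mT}$.

(b) Choose a strategy for each branch. Give each node the average of the strategies of the branches through it. A node with point $\mathbf x$ and test $\mathbf w$ has children with $\mathbf x=\frac12(\mathbf x^0+\mathbf x^1)$ and $\langle\mathbf x^1-\mathbf x^0,\mathbf w\rangle=1$. Hence $\|\mathbf x^1-\mathbf x^0\|\ge1$, and some child has $\varphi(\mathbf x^b)\ge\varphi(\mathbf x)+\mu/8$. Repeat this $d$ times.

(c) Consider a learner who chooses distributions over a finite class of $\{0,1\}$-valued functions, against an adversary who chooses the arguments. The minimax regret is at most twice the sequential Rademacher complexity [Rakhlin et al., 2015]. For Littlestone dimension $d$, that complexity is $O(\sqrt{dT})$ [Alon et al., 2021]. This proves (c) for sequences of tests.

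Every feasible reward vector is the mean of a random test. Run the algorithm on independent samples of these tests and play its expected iterate. By linearity, the bound is preserved. ∎

### A.2 Proof of Lemma 4.2

(a) Let test $i$ lead to $h_i$ and reward the leaves below the action of $\mathbf v$ at $h_i$. Extend $\mathbf v$ to all infosets, and change its actions on any subset of $j(h_1),\dots,j(h_m)$. Every $h_i$ is still reached, and exactly the corresponding tests change value. So all $2^m$ patterns occur, and $m\le d$.

(b) Choose a cover $h_1,\dots,h_m\in S$ minimizing $\sum_i|L(h_i)|$. Suppose $j(h_i)\in L(h_{i'})$ for some $i'\ne i$. Replace $h_i$ by its nearest decision ancestor, or delete it if it has none. This gives a cover with a smaller sum, a contradiction. Hence (a) applies.

(c) Apply (b) to all decision nodes reached by $\mathbf v$. Below each covering node, choose a leaf that $\mathbf v$ reaches. A strategy reaching these leaves agrees with $\mathbf v$ on $J(\mathbf v)$, so it equals $\mathbf v$.

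(d) The same cover writes $J(\mathbf v)$ as a union of at most $pd$ chains. ∎

### A.3 Proof of Lemma 4.3

The answers to a query at $h$ correspond to disjoint subtrees hanging off the path to $h$ or off $h$ itself. So for any set of answers, one test decides whether the answer lies in that set.

Suppose the strategies $U'\subseteq U$ arrive at a query, and $U'_a\ne\emptyset$ of them give answer $a$. By Kraft's inequality, the answers have a prefix code with lengths $\lceil\log(|U'|/|U'_a|)\rceil$. Replace the query by tests that read this code. The logarithms telescope along each transcript. We obtain a binary tree of tests that separates $U$ and has depth $k\le D+\log|U|$.

A tree of depth $k$ separates at most $\binom k{\le d}$ members of a class of dimension at most $d$. Indeed, one side of the first test is empty or has dimension at most $d-1$, and induction with Pascal's identity applies. Now use (1) in the form $\binom k{\le d}\le(e(k+d)/d)^d$. ∎

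## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 5.2

**Step 1: Comparing with a known strategy.** Given $\boldsymbol\pi\in\mathcal V$, we show that $3d\log N$ queries reveal $\mathbf v(j(h))$ for every decision node $h$ reached by both $\boldsymbol\pi$ and $\mathbf v$. This step uses only its own answers.

Let $S$ be the set of decision nodes reached by $\boldsymbol\pi$ whose histories are not contradicted by the answers. It is closed under decision ancestors and can only shrink. While $S$ has an unrevealed infoset, query the node $h\in S$ for which $L(h)$ has the most unrevealed infosets. Nodes reached by both strategies never leave $S$, so their infosets are revealed when the loop ends.

By Lemma 4.2(b), each success multiplies the number of unrevealed infosets of $S$ by at most $1-1/d$. That number starts below $N$, so there are at most $1+d\ln N$ successes.

Each failure returns a node reached by both strategies, at which they disagree. Afterwards no node of $S$ has that infoset in its history, so the failures have distinct infosets. The two strategies agree on the histories of all returned nodes, so none of these infosets occurs in those histories. By Lemma 4.2(a), there are at most $d$ failures. The total is at most $d+1+d\ln N\le3d\log N$.

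**Step 2: Choosing the known strategy at random.** Let $\mathbf v$ be uniform on $\mathcal V$. Before repetition $t$, let $U_t$ be the set of strategies consistent with all earlier answers. Draw a fresh uniformly random ordering of $\mathcal V$, and run Step 1 with the first element $\boldsymbol\pi_t$ of $U_t$. Given the past, $\mathbf v$ and $\boldsymbol\pi_t$ are independent and uniform on $U_t$.

Call a leaf $\sigma$ *undecided* if some but not all members of $U_t$ reach it. Let $\ell_\sigma(\mathbf u)$ be the length of the longest prefix of $P(\sigma)$ with which $\mathbf u$ agrees. By symmetry, $\ell_\sigma(\mathbf v)\le\ell_\sigma(\boldsymbol\pi_t)$ with probability at least $1/2$. In that event, $\boldsymbol\pi_t$ reaches every decision node that $\mathbf v$ reaches on the path to $\sigma$. Step 1 then confirms all of $P(\sigma)$ or finds a violation of it, so $\sigma$ becomes decided.

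After $\lceil\log N\rceil+1\le3\log N$ repetitions, the expected number of undecided leaves is at most $1/2$. If there are none, the transcript determines $\mathbf v$. Hence some fixed choice of orderings identifies at least half of $\mathcal V$, using $D\le9d\log^2N$ queries. Lemmas 4.3 and 4.2(c) give
$$\log|\mathcal V|\le1+d\log(11e\log^2N)\le(6+2\log\log N)\,d.\qquad∎$$

### B.2 Proof of Theorem 5.3

Let $\Lambda=\log|\mathcal V|$, and break all ties by a fixed rule.

For $U\subseteq\mathcal V$, let $\nu_U(j,a)$ be the fraction of $U$ that reaches $j$ and plays $a$ there. The *default action* of $U$ at $j$ maximizes $\nu_U(j,\cdot)$. Say that $\mathbf v$ is *$s$-typical* in $U$ if $\nu_U(j,\mathbf v(j))\ge2^{-s}$ for every $\prec$-maximal $j\in J(\mathbf v)$.

**Lemma B.1.** If $\mathbf v$ is $s$-typical in $U$ and reaches $h$, then $\mathbf v$ plays at most $ps$ non-default actions on $L(h)$.

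*Proof.* If $j\prec j'$ lie in $J(\mathbf v)$, perfect recall gives $\sum_a\nu_U(j',a)\le\nu_U(j,\mathbf v(j))$. A non-default action has at most half the total mass of its infoset. So along a chain, the mass of the action of $\mathbf v$ never increases, and it at least halves at each non-default action, starting from $1$.

Every chain extends to a maximal element of $J(\mathbf v)$, where the mass is at least $2^{-s}$. Each of the $p$ chains of $L(h)$ thus has at most $s$ non-default actions. ∎

**Sweeps.** Let $K\subseteq J(\mathbf v)$ be the set of all infosets revealed so far. It is closed under predecessors. Call its maximal elements *tips*. Since $\prec$ is a forest order, the number of tips never decreases as $K$ grows. By Lemma 4.2(d), it never exceeds $pd$.

A *sweep* takes default actions and a set $F$ of *frozen* tips. All other tips, including any created later, are *active*. Let $\pi$ be the assignment equal to $\mathbf v$ on the initial $K$ and to the defaults elsewhere. A decision node $h$ is *eligible* if

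- $\pi$ reaches $h$,
- no revealed action contradicts $P(h)$, and
- $L(h)$ contains no successor of an element of $F$.

The eligible set is closed under decision ancestors and only shrinks during the sweep. While an eligible node has an unrevealed infoset, choose such an infoset that is $\prec$-maximal among them, and query an eligible node in it. Frozen tips remain tips throughout.

**Lemma B.2.**

(a) The number of queries in a sweep is at most the number of active tips at its end.

(b) Suppose $\mathbf v$ reaches $h$, and $L(h)$ contains no successor of an element of $F$. Then either $L(h)\subseteq K$ after the sweep, or the sweep reveals a new non-default action on $L(h)$.

*Proof.* (a) Let $j$ be the infoset of the node returned by a query. It was previously unrevealed. On success this holds by choice, and on failure it holds because the queried history was not yet contradicted. So no successor of $j$ was revealed earlier. The same query reveals none either, because $j$ is last on the revealed path.

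After the query, no eligible node lies in a successor of $j$. On success, this follows from maximality. On failure, $\mathbf v(j)\ne\pi(j)$, and every node of a successor that $\pi$ reaches has $(j,\pi(j))$ in its history. Later queries reveal only infosets of eligible nodes. Thus each query yields a distinct, newly revealed infoset that is a tip at the end of the sweep.

(b) If $\pi$ reaches $h$, then $h$ and its decision ancestors stay eligible, so all of $L(h)$ is revealed. Otherwise, consider the first node on the path to $h$ where $\pi$ and $\mathbf v$ differ. It stays eligible, so its infoset is revealed. That infoset was initially outside $K$, and $\pi$ plays the default there. ∎

**Targets.** Set $i_0=2\lceil\log p\rceil+9$, so that $2^{i_0}\le2048p^2$. We define the following objects from $\mathbf v$.

Start with $U=\mathcal V$, in which $\mathbf v$ is $\Lambda$-typical. Let $i$ decrease from $\max\{i_0,\lceil\log\Lambda\rceil\}$ to $i_0$, and let $U_i$ be the value of $U$ at the start of stage $i$. While $\mathbf v$ is not $2^i$-typical in $U$, pick a maximal $j\in J(\mathbf v)$ that violates the condition. Call it a *target* of stage $i$, and restrict $U$ to the strategies that reach $j$ and play $\mathbf v(j)$.

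Let $n_i$ be the number of targets of stage $i$, and let $U_*$ be the final set. Then $\mathbf v$ is $2^{i+1}$-typical in $U_i$ and $2^{i_0}$-typical in $U_*$. Each restriction keeps $\mathbf v$ and lowers $\log|U|$ by more than $2^i$, so
$$\sum_in_i2^i\le\Lambda.\tag{2}$$
For each target of stage $i$, fix a node $h$ in it that $\mathbf v$ reaches. Let $G_i$ be the union of these sets $L(h)$. It is closed under predecessors and is a union of at most $pn_i$ chains.

**The procedure.** The procedure receives advice depending on $\mathbf v$. At the start of stage $i$ it knows $U_i$ and is told $n_i$. If $n_i>0$, it sets $F=\emptyset$ and does the following.

1. It runs $p2^{i+1}+1$ sweeps with the defaults of $U_i$. Before any sweep with more than $2p^2n_i$ active tips, it *prunes*. The advice names the active tips in $G_i$, of which there are at most $pn_i$, and all other active tips are frozen.
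2. The advice then names the targets of stage $i$ among the tips.

The set $G_i$ is disjoint from $F$ and closed under predecessors, so it contains no successor of a frozen tip. Lemmas B.1 and B.2(b) therefore give $G_i\subseteq K$ after step 1. The targets are maximal in $J(\mathbf v)$, so they are tips, and step 2 is possible. Their actions are known, so the procedure can compute the next set $U$.

Finally, the procedure runs $p2^{i_0}+1$ sweeps with $F=\emptyset$ and the defaults of $U_*$. By the same lemmas, it ends with $K=J(\mathbf v)$ and has identified $\mathbf v$.

**Number of queries.** By Lemma B.2(a), a sweep in stage $i$ costs at most $2p^2n_i$ plus its increase in the number of tips. These increases sum to at most $pd$. Each final sweep costs at most $pd$. By (2) and $d\le\Lambda$,
$$D\le\sum_i3p2^i\cdot2p^2n_i+pd+(p2^{i_0}+1)pd\le2056p^4\Lambda .$$

**Length of the advice.** Each message is an element of a list that the procedure can compute. A list of size $M$ costs $\lceil\log M\rceil\le2\log M$ bits.

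Consider three messages of stage $i$: the value $n_i$, the first pruning, and the targets. Put $k_i=p\Lambda2^{-i}$. The first message is an integer in $[0,k_i]$. Each of the others selects at most $k_i$ out of at most $p\Lambda$ tips. By (1), each list has size at most $(e2^i)^{k_i}$. Over all stages, these messages cost at most
$$6p\Lambda\sum_{i\ge i_0}(i+2)2^{-i}=12p\Lambda(i_0+3)2^{-i_0}\le\Lambda/2 .$$

Now consider a later pruning in a stage, with $a$ active tips, and put $z=a/(pn_i)>2p$. By (1), and since $\log(ez)/z$ decreases for $z\ge1$, it costs at most
$$2a\,\frac{\log(ez)}z\le\frac{a\log(2ep)}p .$$
Since the previous pruning, the number of tips has grown by at least $a-pn_i\ge a/2$. So the values $a$ sum to at most $2pd$ over all later prunings. The whole advice thus has at most
$$A=\Lambda/2+2d\log(2ep)\quad\text{bits}.$$

**Conclusion.** Pad every advice string to $\lfloor A\rfloor$ bits. At least $2^{\Lambda-A}$ strategies share one string. With that string fixed, the procedure is deterministic and separates them. For $x=\Lambda/d\ge1$, Lemma 4.3 gives
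$$\frac x2\le2\log(2ep)+\log(2058e\,p^4x)\le18+6\log p+\log x .$$
Since $\log x\le x/4+2$, we obtain $x\le80+24\log p$. ∎

## C Proofs of Suboptimality

### C.1 Proof of Lemma 6.1

We split on the learning rate $\eta$, as Fan et al. [2025] do for fixed-size subsets. Let $\eta_0=\sqrt{\ln|\mathcal V|/T}\le1$.

**Case 1: $\eta\le\eta_0$.** Choose $\mathbf v$ with prior mass at most $1/|\mathcal V|$. Cycle through the indicator vectors of the leaves in Lemma 4.2(c), each of which is a test. Let $Z(\mathbf u)$ count the rounds in which $\mathbf u$ earns $0$. Then $Z(\mathbf v)=0$, and $Z(\mathbf u)\ge\lfloor T/d\rfloor\ge\ln|\mathcal V|/\eta_0$ for $\mathbf u\ne\mathbf v$.

Apply Jensen's inequality in each round and telescope. The regret is at least $-\eta^{-1}\ln\mathbb E\,e^{-\eta Z}$, where the expectation is over the prior. This expression is nonincreasing in $\eta$, so it is at least
$$\eta_0^{-1}\ln(|\mathcal V|/2)\ge\tfrac12\sqrt{T\ln|\mathcal V|}.$$

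**Case 2: $\eta>\eta_0$.** Choose a nonconstant test $\mathbf w$ such that the strategies of value $1$ have prior mass at most $1/2$. Write their current mass as $g(\theta)=1/(1+e^{-\theta})$. Present $\mathbf w$ if $\theta\le0$, which raises $\theta$ by $\eta$. Otherwise present $\bar{\mathbf w}$, which lowers it by $\eta$.

Measure regret against a strategy of value $1$. Each $\bar{\mathbf w}$ round directly follows a $\mathbf w$ round that began at some $\theta\in(-\eta,0]$. The pair contributes
$$g(\theta+\eta)-g(\theta)\ge g(\eta/2)-\tfrac12\ge\min\{\eta,1\}/9 .$$
Every unpaired round contributes at least $1/2$. The regret is at least $T\eta_0/18$. ∎

### C.2 Proof of Theorem 6.2

There are at most $2k^{k-1}$ observation nodes, each with $k^2$ exit leaves, and $k^k$ final leaves. Hence $N\le3k^{k+1}$.

A strategy reaching $o_u$ with $|u|<k$ reaches all $k$ infosets $(u,i)$, and plays some pattern $b\in\{0,1\}^k$ there. If $b$ is the $i$th unit vector, it continues to $o_{ui}$ only. Otherwise it stops at this level. So $\mathcal V$ consists of the $k^k$ words of length $k$ and the pairs $(u,b)$ with $|u|<k$ and $b$ not a unit vector.

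For $\lambda\in\Delta^{\mathcal V}$, let $X_u$ be the mass of the strategies reaching $o_u$. Let $\kappa(a,X)=a\ln(a/X)$, with $\kappa(0,X)=0$. This function is convex, continuous and nonpositive on $0\le a\le X$. Define
$$\psi(\lambda)=\sum_{|u|<k}\Big[\sum_{i\in[k]}\kappa(X_u-X_{ui},X_u)+\sum_b\kappa(\lambda_{u,b},X_u)\Big],$$
$$\varphi(\mathbf x)=\min\Big\{\psi(\lambda):\sum_{\mathbf v}\lambda_{\mathbf v}\mathbf v=\mathbf x\Big\}.$$

**Diameter.** Since $\kappa(a,X)\ge a-X$, the first inner sum is at least $-\sum_iX_{ui}\ge-X_u$. Also,
$$\kappa(a,X)=a\ln\frac a{2^{-k}X}-ak\ln2\ge-2^{-k}X-ka .$$
So the second inner sum is at least $-X_u-k\sum_b\lambda_{u,b}$. Using $\sum_{|u|<k}X_u\le k$, we get $-3k\le\varphi\le0$.

**Strong convexity.** Move $\lambda$ along a line in the relative interior of the simplex. Dots denote derivatives along this line, and $\mathbf x=\sum\lambda_{\mathbf v}\mathbf v$. Choose a deterministic kernel $\mathbf y$ and signs $\mathbf s$ with $\|\dot{\mathbf x}\|_{\mathcal H,1}=\langle\dot{\mathbf x},\mathbf s\odot\mathbf y\rangle$. Put $f(\mathbf v)=\langle\mathbf v,\mathbf s\odot\mathbf y\rangle\in[-1,1]$.

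The kernel selects nested words $u_0,\dots,u_k$ with $|u_\ell|=\ell$. Write $X_\ell=X_{u_\ell}$, $a_\ell=X_\ell-X_{\ell+1}$ and $\lambda_{\ell,b}=\lambda_{u_\ell,b}$. Consider the strategies that reach some $o_{u_\ell i}$ with $u_\ell i\ne u_{\ell+1}$. Under $\mathbf y$ they all end at the same leaf, where the selected member plays $0$. Let $g_\ell$ be their common value of $f$.

Let $\bar f_\ell$ be the mean of $f$ conditional on reaching $o_{u_\ell}$. Then $\bar f_k$ does not depend on $\lambda$, and
$$\bar f_\ell=\frac{a_\ell}{X_\ell}g_\ell+\sum_b\frac{\lambda_{\ell,b}}{X_\ell}\big(f(u_\ell,b)-g_\ell\big)+\Big(1-\frac{a_\ell}{X_\ell}\Big)\bar f_{\ell+1}.$$
Set $\alpha_\ell=\dot a_\ell-a_\ell\dot X_\ell/X_\ell$ and $\beta_{\ell,b}=\dot\lambda_{\ell,b}-\lambda_{\ell,b}\dot X_\ell/X_\ell$. Differentiate the recursion, multiply by $X_\ell$, and sum over $\ell$. Since $X_0=1$, telescoping gives
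$$\|\dot{\mathbf x}\|_{\mathcal H,1}=\dot{\bar f}_0=\sum_\ell\alpha_\ell(g_\ell-\bar f_{\ell+1})+\sum_{\ell,b}\beta_{\ell,b}\big(f(u_\ell,b)-g_\ell\big).$$

The second derivative of $\kappa(a,X)$ along a line is $(\dot a-a\dot X/X)^2/a$. Dropping the other convex terms of $\psi$,
$$\ddot\psi\ge\sum_\ell\frac{\alpha_\ell^2}{a_\ell}+\sum_{\ell,b}\frac{\beta_{\ell,b}^2}{\lambda_{\ell,b}} .$$
These denominators sum to at most $2$. By Cauchy–Schwarz,
$$\|\dot{\mathbf x}\|_{\mathcal H,1}^2\le4\Big(\sum_\ell|\alpha_\ell|+\sum_{\ell,b}|\beta_{\ell,b}|\Big)^2\le8\ddot\psi .$$
Thus $\psi$ is $\frac18$-strongly convex for the seminorm that $\|\cdot\|_{\mathcal H,1}$ induces on $\lambda$. By continuity this holds on the whole simplex. Applying it to the minimizers for two points of $\mathcal Q$ shows that $\varphi$ is $\frac18$-strongly convex. The ratio is at most $24k$, and FTRL has regret at most $\sqrt{48kT}$. ∎

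### C.3 Proof of Theorem 6.3

**The network.** We build networks $\mathcal N_0,\dots,\mathcal N_{m^2}$ of wires and gates. The network $\mathcal N_0$ is a single source wire, which is also its output.

Suppose $\mathcal N_\ell$ has $n_\ell$ sources and $S_\ell$ outputs, indexed by $\mathbb Z_{S_\ell}$. To form $\mathcal N_{\ell+1}$, take $M=m+\ell$ disjoint copies of $\mathcal N_\ell$ and shifts $t_1,\dots,t_M$, chosen below. Add a layer with one gate for each $b\in\mathbb Z_{S_\ell}$. The $c$th input of gate $b$ is output $b+t_c$ of copy $c$. Each new gate has $M+1$ outputs: one *relay* for each input and one *token*. These are the outputs of $\mathcal N_{\ell+1}$.

We have $n_{\ell+1}=Mn_\ell$ and $S_{\ell+1}=(M+1)S_\ell$, so $n_\ell/S_\ell=m/(m+\ell)$. Let $n$ be the number of sources of the final network. Each of its $m^2$ layers has $n/m$ gates. So it has $B=nm$ gates and at most $2nm^3$ gate inputs.

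Each gate input $s$ is an infoset with an action $z_s\in\{0,1\}$. Sources are *live*, and a live input *fires* if $z_s=1$. A token is live if some input of its gate fires. The relay of $s$ is live if $s$ is live, $z_s=0$, and some input of its gate fires.

**The tree.** Define the *certificates* of a wire recursively. Below, $s\ne s'$ are inputs of the wire's gate, and $C,C'$ are certificates of $s,s'$.

- A source has the empty certificate.
- A token has the certificates $C\cup\{z_s=1\}$.
- The relay of $s$ has the certificates $C\cup C'\cup\{z_s=0,\ z_{s'}=1\}$.

A wire is live exactly when one of its certificates holds. Distinct inputs of a gate come from disjoint copies, so induction gives the following property:

$(\ast)$ At every gate that it mentions, a certificate has at most two conditions, and exactly one of them has the form $z_s=1$.

The root of the tree is an observation node with one child for each certificate of each token. Below that child, the conditions are checked one at a time, and the first violation ends the game. The checks follow one global order, layer by layer and gate by gate. Hence the tree is timeable.

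Every check of $s$ is preceded by a certificate of $s$. Conversely, every live input is reached through a certificate of its gate's token. Thus $J(\mathbf v)$ is exactly the set of live inputs.

By induction, an output of $\mathcal N_\ell$ has at most $(2m^2)^{2^\ell-1}$ certificates, each with at most $2^{\ell+1}-2$ conditions. Also $B\le m(2m^2)^{m^2}$. Hence $\log\log N=O(m^2)$.

**Counting strategies.** Call a strategy *regular* if exactly one input fires at every gate that has a live input. Each gate then has equally many live inputs and live outputs. So exactly $n_\ell$ outputs of $\mathcal N_\ell$ are live. Let $R_\ell$ count the regular strategies of $\mathcal N_\ell$.

Fix regular strategies on the $M$ copies, and let $a_b$ be the number of live inputs of the new gate $b$. These strategies have $\prod_b\max\{1,a_b\}$ regular extensions. For independent uniform shifts, $a_b$ is binomial with parameters $M$ and $m/M$. A binomial with integer mean has that mean as its median [Kaas and Buhrman, 1980], so $\Pr[a_b\ge m]\ge1/2$.

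We may therefore fix shifts for which $\sum_b\log\max\{1,a_b\}$ averages at least $\frac12S_\ell\log m$ over the $R_\ell^M$ choices on the copies. By Jensen's inequality,
$$\log R_{\ell+1}\ge M\log R_\ell+\tfrac12S_\ell\log m .$$
Unrolling the recursion gives $\log|\mathcal V|\ge\frac12B\log m$.

**Bounding the dimension.** A gate with $a$ live inputs, of which $f\ge1$ fire, has $a-(f-1)$ live outputs. If none fires, it has no live outputs. Since there are $n$ sources, $\sum_{\rm gates}(f-1)_+\le n$. Let $X(\mathbf v)$ be the set of firing inputs at gates with $f\ge2$. Then $|X(\mathbf v)|\le2n$.

Fix a shattered tree of depth $d$, a branch, and a strategy $\mathbf v$ attaining it. Represent $\mathbf v$ by the assignment that is $1$ exactly on its firing inputs. We encode the branch for a decoder as follows.

The decoder is given $X(\mathbf v)$. It keeps a set $Z$ of known firing inputs, initially $X(\mathbf v)$. It predicts each test using the assignment $\mathbf 1_Z$, and is told when the prediction is wrong.

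The kernel of a test selects one certificate $C$. If the prediction is wrong, the play of $\mathbf 1_Z$ along $C$ checks some firing input $s\notin Z$. As $s\notin X(\mathbf v)$, it is the only firing input of its gate. So $Z$ contains no input of that gate. By $(\ast)$, and since the conditions of a gate are checked consecutively, the play of $\mathbf 1_Z$ ends at that gate.

The decoder therefore knows the gate, and by $(\ast)$ one more bit identifies $s$. It adds $s$ to $Z$. Each gate causes at most one error.

So the branch is determined by $X(\mathbf v)$, at most $B$ error positions, and one bit per error. By (1),
$$2^d\le\binom{2nm^3}{\le2n}\sum_{i\le B}\binom di2^i\le(em^3)^{2n}\cdot8^B\,(5/4)^d .$$
We have $\log(8/5)\ge2/3$, and $\log(em^3)\le5m/2$ for $m\ge2$. Thus $\frac23d\le5nm+3B=8B$, and
$$d\le12B\le\frac{24\log|\mathcal V|}{\log m}.$$
The regret bound follows from Lemma 4.1(c). ∎
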